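# k-Means Learns the Manifold: Denoising, a Critical Number of Centers, and RBF Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Que and Belkin suggested that k-means centers ignore the noise around a low-dimensional manifold as long as there are not too many of them. We prove this and show that the effect ends at a phase transition. Let the data be a point of a $d$-dimensional manifold in $\mathbb R^D$ plus independent sub-Gaussian noise of scale $\sigma$ in each direction. If $k\le c\sigma^{-d}$, every optimal center lies within $O(k^{-2/d})$ of the manifold. The constants do not depend on $D$ or on the law of the noise, so the noise vector may be much longer than the diameter of the manifold. The same bound holds for a polynomial-time variant of Lloyd's algorithm, which therefore recovers the manifold to accuracy $O(\sigma^2)$ without a noise model. For Gaussian noise, increasing $k$ by a constant factor moves the centers from distance $\sigma^2$ to distance $\sigma$. For uniform data the transition occurs at a critical density of centers that depends only on $d$ and $D$. Finally, normalized RBF networks with k-means centers learn at the intrinsic rate on data where every fixed kernel fails.

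## 1 Introduction

One of the oldest ways to train a Radial Basis Function (RBF) network is to choose its centers by k-means and then fit the weights by least squares [16]. The clustering step is usually analyzed as compression, with the small network approximating a kernel machine up to a quantization error. Such an analysis cannot explain why the small network sometimes wins. On handwritten digits with random backgrounds, Que and Belkin [18] report 10.6% error with 1000 k-means centers, against 13.6% for the full kernel machine and 22.3% for randomly chosen centers.

Section 4.3 of [18] offers a heuristic explanation, illustrated by a noisy circle. A moderate number of centers settles on the circle and disregards the noise, while a large number spreads into the noise. On this view k-means is a manifold learning algorithm, and $k$ decides what counts as noise.

The claim does not follow from the fact that centers are averages. The cell containing a point depends on its noise, so the noise need not average to zero within a cell. Indeed, k-means is rewarded for correlating with the noise, which can account for almost all of the objective in high dimension. The direct bound on the resulting displacement of a center is of order $\sigma\sqrt{\log k}$.

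In this paper we prove the claim and determine when it stops being true. The results are as follows.

- For $k\le c\sigma^{-d}$, the centers form a net of the manifold with spacing $k^{-1/d}$, and each lies within $O(k^{-2/d})$ of it. The noise may be anisotropic, skewed and non-Gaussian. There are no logarithmic factors and no dependence on the ambient dimension.

- Lloyd's algorithm with a standard splitting move finds such centers from polynomially many samples in polynomial time. Local convex hulls of the centers estimate the manifold to Hausdorff distance $O(\sigma^2)$.

- For Gaussian noise and $k\ge C\sigma^{-d}$, the mean squared distance of optimal centers from the manifold has order $\sigma^2\min\{D-d,\log(k\sigma^d)\}$. For uniform data the transition is sharp. On a curve, it happens when the length per center reaches a universal multiple of $\sigma$ between $2$ and $\sqrt{12}$.

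- With these centers, a normalized RBF network needs a number of labels independent of $D$. With $D^\ell$ samples, no network built from a fixed kernel centered at the data can improve on polynomials of degree $2\ell$.

**Related Work.** Classical quantization theory fixes the distribution and lets $k\to\infty$, so the centers eventually fill the noise [10]. On noiseless manifolds, Gruber [11] showed that optimal centers are evenly spaced, and Canas, Poggio and Rosasco [2] bounded the reconstruction error of k-means. Our spacing argument builds on Gruber's comparison between removing and inserting a center. The effect of noise on quantization rates is studied empirically in [21].

Optimal centers of a Gaussian distribution span a principal subspace [22], whose dimension is studied in [15]. Ritter and Schulten [20] found by linear stability analysis that a Kohonen map buckles into a thin direction once that direction is wide enough. Our zigzag example is an instability of this kind. These works concern flat geometry and do not locate k-means centers relative to a curved manifold.

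In manifold estimation, the closest result is due to Fefferman, Ivanov, Lassas and Narayanan [5]. For isotropic Gaussian noise, their specially designed algorithm attains accuracy $O(\sigma^2)$ in any ambient dimension; see also [24]. Their output is smooth, and their sample size has a better dependence on $D$ than ours. Higher accuracy is possible by exploiting the exact Gaussian law [6, 8]. To our knowledge, no earlier result gives accuracy $O(\sigma^2)$ uniformly over the dimension and over unknown sub-Gaussian noise, or gives it for k-means. The local convex hull estimator comes from Divol [3].

Separations between kernels and neural networks on noisy data appear in [9, 19]. Our lower bound adapts the familiar dimension-counting method (see [13]) to inputs whose distribution depends on the hidden structure.

Section 2 presents the denoising theorem and the algorithm. Section 3 describes the transition, and Section 4 compares RBF networks with kernel machines. Proofs are in Appendix A.

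## 2 k-means on a noisy manifold: denoising analysis

Let $M\subset\mathbb R^D$ be a compact connected $C^2$ submanifold of dimension $d$, without boundary. We choose units so that its reach is at least 1. This means that every point at distance less than 1 from $M$ has a unique nearest point on $M$. Let $\mu$ be a probability measure on $M$ whose density $\rho$ is $A$-Lipschitz and satisfies $A^{-1}\le\rho\le A$. The data are

$$X=Z+N,\qquad Z\sim\mu,\qquad \mathbb E e^{v\cdot N}\le e^{\sigma^2\|v\|^2/2}\quad\text{for all }v\in\mathbb R^D, \tag{1}$$

with $N$ independent of $Z$. Examples include centered Gaussian noise with covariance at most $\sigma^2I$ and independent uniform pixel noise on $[-\sigma,\sigma]$. The norm of $N$ can be of order $\sigma\sqrt D$, which we do not restrict.

Unless stated otherwise, $c,C$ denote positive constants depending only on $d$ and $A$. We write

$$h=k^{-1/d}.$$

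Given centers $\mathcal C=(c_1,\dots,c_k)$, let $V_i$ be their Voronoi cells, with ties broken by index. Let $p_i=P(X\in V_i)$, and let $q(x)$ be the center of the cell containing $x$. The k-means cost is $Q(\mathcal C)=\mathbb E\|X-q(X)\|^2$. We abbreviate $\mathbb E[f\,\mathbf 1\{X\in V_i\}]$ as $\mathbb E[f;V_i]$.

**Stable centers.** We need much less than global optimality. Define the smallest merging cost and the principal second moment of a cell by

$$G=\min_{i\ne l}p_i\|c_i-c_l\|^2,\qquad S_j=\max_{\|e\|=1}\mathbb E\big[(e\cdot(X-c_j))^2;V_j\big].$$

Call $\mathcal C$ *$\varepsilon$-stable* if the following hold for every $j$.

**(S1)** $\|\mathbb E[X-c_j;V_j]\|\le\varepsilon$.

**(S2)** For some unit vector $e_j$, the variable $W_j=e_j\cdot(X-c_j)$ satisfies $\mathbb E[W_j^2;V_j]\ge S_j-\varepsilon$ and

$$t^2P(X\in V_j,\ |W_j|\ge t)\le2G+\varepsilon\quad\text{for all }t>0.$$

Condition (S1) says that Lloyd's algorithm has nearly stopped. Condition (S2) holds when splitting a cell along its principal axis does not pay for a merge elsewhere. Every minimizer of $Q$ is $0$-stable (Lemma 3).

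**Theorem 1.** *There are constants $c_*,k_0,C$, depending only on $d$ and $A$, with the following property. Suppose $k\ge k_0$ and $\sigma\le c_*h$. Then every $h^{d+5}$-stable set of centers, and in particular every optimal one, satisfies*

$$\max_i\operatorname{dist}(c_i,M)\le Ch^2,\qquad \max_i\big\|\mathbb E[N\mid X\in V_i]\big\|\le C\sigma h. \tag{2}$$

*Moreover, the centers are $h/C$-separated, every point of $M$ is within $Ch$ of a center, and $1/(Ck)\le p_i\le C/k$.*

Thus the noise in each center is attenuated by a factor $h$. The remaining error $h^2$ comes from curvature and cannot be improved. On the unit sphere, $1-\|\mathbb E[Z\mid X\in V_i]\|^2$ is the conditional variance of $Z$, which is at least $ch^2$.

The proof rests on a feedback mechanism. If the centers lie close to $M$, the walls of their cells are nearly perpendicular to $M$. The probability of landing in a given cell then hardly depends on the noise. Consequently the noise averages out, which puts the centers closer still.

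Condition (S1) alone is insufficient. For a planar circle in $\mathbb R^3$ with isotropic Gaussian noise, take a Lloyd fixed point of the planar marginal and place two copies of it at heights $\pm\sigma\sqrt{2/\pi}$. This is again a fixed point, and it stays at distance of order at least $\sigma$ from the circle.

**k-means as a manifold estimator.** Joining nearby centers recovers all of $M$.

**Corollary 1.** *Under the assumptions of Theorem 1, there is a constant $C_0$ such that*

$$\widehat M=\bigcup_i\operatorname{conv}\{c_j:\|c_j-c_i\|\le C_0h\}$$

*has Hausdorff distance at most $Ch^2$ from $M$. For small $\sigma$ and $k=\lfloor(c_*/\sigma)^d\rfloor$, this distance is $O(\sigma^2)$.*

### 2.1 Finding stable centers from a sample

Given $n$ independent copies of $X$, start with any $k$ of them as centers. Consider two kinds of moves.

1. Move a center to the mean of its cell.
2. Cut a cell by a hyperplane orthogonal to the top eigenvector of its second moment matrix about its center. Move any one center to the mean of either part.

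Make moves until none lowers the empirical cost by more than $n^{-2}$. The second move is a version of the splitting and relocation heuristics in [7, 14]. The procedure takes only the sample and $k$ as input.

**Theorem 2.** *Suppose $k\ge k_0$, $\sigma\le c_*h$, $0<\delta<1$ and*

$$n\ge Ck^{3+10/d}D^3\log^3(nD/\delta).$$

*With probability at least $1-\delta$, the procedure stops in time polynomial in $n$ and returns centers that are $h^{d+5}$-stable for the law of $X$. Theorem 1 and Corollary 1 therefore apply to its output.*

We have not optimized the exponents in the sample size.

## 3 The critical number of centers

The restriction on $k$ in Theorem 1 is necessary. In this section the noise is $N(0,\sigma^2I_D)$ and the centers minimize $Q$.

**Theorem 3.** *If $\sigma\le c$ and $k\ge C\sigma^{-d}$, then*

$$\mathbb E\operatorname{dist}(q(X),M)^2\asymp\sigma^2\min\{D-d,\ \log(k\sigma^d)\},$$

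*with constants depending only on $d$ and $A$.*

As $k$ grows, the distance to the manifold first falls to $O(\sigma^2)$. It then rises to order $\sigma$ while $k$ changes by only a constant factor. For uniform data, the distance becomes of order $\sigma$ at a single critical density of centers.

**Theorem 4.** *For all $1\le d<D$ there is a number $\kappa_*=\kappa_*(d,D)\in(0,\infty)$ with the following property. Fix $M$, let $\mu$ be uniform, and let $\sigma\to0$ with $k\sigma^d/\operatorname{vol}(M)\to\kappa\in(0,\infty)$. Then*

$$\begin{aligned}\lim\ \sigma^{-2}\,\mathbb E\operatorname{dist}(q(X),M)^2&=0&&\text{if }\kappa<\kappa_*,\\ \liminf\ \sigma^{-2}\,\mathbb E\operatorname{dist}(q(X),M)^2&>0&&\text{if }\kappa>\kappa_*.\end{aligned}$$

*For curves, $1/\sqrt{12}\le\kappa_*\le1/2$ in every ambient dimension.*

The critical density does not depend on the shape of $M$. For a noisy circle of radius $r$, as pictured in [18], the critical number of centers is asymptotically between $\pi r/(\sqrt3\sigma)$ and $\pi r/\sigma$. We do not determine $\kappa_*$ exactly.

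## 4 k-means RBF networks and kernel machines

Suppose each input has a label in $[-1,1]$ whose conditional mean given $(Z,N)$ is $g(Z)$, where $g$ is $L$-Lipschitz. Define the risk by $\mathcal R(f)=\mathbb E(f(X)-g(Z))^2$.

### 4.1 Generalization bounds for k-means centers

We use the normalized Gaussian network of [16], which is a linear model in soft k-means features:

$$f(x)=\sum_{i=1}^kw_i\phi_i(x),\qquad \phi_i(x)=\frac{\exp(-\|x-c_i\|^2/2t)}{\sum_j\exp(-\|x-c_j\|^2/2t)}.$$

Normalization cancels the factor $\exp(-\|N\|^2/2t)$ common to all the features.

**Theorem 5.** *Let the centers satisfy the assumptions of Theorem 1, and let $0<t\le h^2$. Fit the weights by least squares on $n_0\ge2$ labeled examples independent of the centers, and clip the output to $[-1,1]$. The resulting predictor satisfies*

$$\mathbb E\,\mathcal R(\hat f)\le C\left(L^2k^{-2/d}+\frac{k\log n_0}{n_0}\right).$$

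For fixed $L$, the best admissible $k$ gives risk $O((\log n_0/n_0)^{2/(d+2)}+\sigma^2)$. The first term is the usual rate for Lipschitz regression in dimension $d$, up to the logarithm. The ambient dimension affects only the amount of unlabeled data required.

### 4.2 A lower bound for every fixed kernel

Fix $\sigma>0$ and a manifold in $\mathbb R^r$ with $\mathbb EZ=0$. Embed it by a uniformly random linear isometry $U:\mathbb R^r\to\mathbb R^D$, and let $X=UZ+N$ with $N\sim N(0,\sigma^2I_D)$. Let $\mathcal R_j$ be the smallest risk of a polynomial of degree at most $j$ in $U^TX$. This number does not depend on $D$ or $U$.

**Theorem 6.** *Fix an integer $\ell\ge1$ and $\epsilon>0$. For each $D$, let $K$ be a bounded measurable function on $\mathbb R^D\times\mathbb R^D$, chosen independently of $U$. Draw $n\le D^\ell$ inputs $X_1,\dots,X_n$. With probability tending to one as $D\to\infty$,*

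$$\inf_{w\in\mathbb R^n}\mathcal R\Big(\sum_iw_iK(\cdot,X_i)\Big)\ge\mathcal R_{2\ell}-\epsilon.$$

The theorem covers kernel machines and the ridge RBF networks of [18] centered at labeled or unlabeled data, however their weights are trained.

For example, take the uniform distribution on the unit circle and $g=\cos((2\ell+1)\theta)$. Given $Z$, the conditional mean of a polynomial of degree $2\ell$ in $U^TX$ is a polynomial of degree at most $2\ell$ in $Z$, and is therefore orthogonal to $g$. So with $D^\ell$ examples every fixed kernel has risk at least $1/2-o(1)$, that of predicting zero. For small fixed $\sigma$, the k-means network has risk $O(\ell^2\sigma^2)$. It uses $O(D^3\log^3D)$ unlabeled points, and its numbers of centers and labels do not depend on $D$. Principal component analysis would also reveal the plane in this example. Here the choice of centers already does that work.

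## A Proofs of the Theorems

For $a\in M$, let $\Pi_a$ and $\Pi_a^\perp$ be the projections onto the tangent space $T_a$ and its orthogonal complement. Let $\pi(x)$ be a nearest point of $M$ to $x$, so that $x-\pi(x)$ is normal at $\pi(x)$. We use the following standard consequences of the reach and density bounds [1, 4, 17].

**(M1)** For $a,z\in M$, we have $\|\Pi_a^\perp(z-a)\|\le\|z-a\|^2/2$ and $\|\Pi_z-\Pi_a\|\le C\|z-a\|$.

**(M2)** For a constant $r_0\in(0,1)$, the map $z\mapsto y=\Pi_a(z-a)$ is injective on $M\cap B(a,r_0)$, and its image contains the ball of radius $r_0/2$ in $T_a$. In this chart $\|z-a\|\le2\|y\|$ and $\|z-a-y\|\le2\|y\|^2$, and $\mu$ has density $\rho(a)+O(\|y\|)$.

**(M3)** We have $\mu(B(x,r))\le Cr^d$ for all $x\in\mathbb R^D$, and $\mu(B(z,r))\ge c\min(r,1)^d$ for $z\in M$. Consequently $\operatorname{diam}M\le C$, and $M\cap B(z,r)$ has a $\delta r$-net of size at most $C\delta^{-d}$ for $0<\delta<1$.

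Assumption (1) implies $\mathbb EN=0$, $\mathbb E(e\cdot N)^2\le\sigma^2$ and $P(e\cdot N\ge t)\le e^{-t^2/2\sigma^2}$ for unit vectors $e$ and $t\ge0$.

### A.1 Proof of Theorem 1 and Corollary 1

Put $\varepsilon=h^{d+5}$ and $R=\max_{z\in M}\operatorname{dist}(z,\mathcal C)$. We write $\theta$ for quantities that can be made smaller than any prescribed constant by decreasing $c_*$ and increasing $k_0$. The constants $c,C$ do not depend on these two choices.

Since $k$ balls of radius $R$ cover $M$, we have $R\ge ch$, and hence $\sigma\le\theta R$. Some cell has $p_j\ge1/k$. For that cell, Jensen's inequality and (1) give $\|\mathbb E[N\mid X\in V_j]\|\le\sigma\sqrt{2\log k}\le C$. By (S1), its center is within $C$ of $\operatorname{conv}M$. Thus $R\le C$.

We need two lemmas. The first says that a cell receives almost all its mass from nearby points of $M$.

**Lemma 1.** *For a unit vector $e$, let $E_{i,e}$ be the event that $X\in V_i$ and that either $\|Z-c_i\|>2R$ or $|e\cdot N|>\sqrt{\sigma R}$. Then*

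$$\mathbb E\big[(R+\|Z-c_i\|+|e\cdot N|)^2\mathbf 1_{E_{i,e}}\big]\le\eta:=C\sigma^{d+4}/R^2.$$

*Proof.* Condition on $Z=z$, put $r=\|z-c_i\|$, and let $c_j$ be the center nearest to $z$. If $r\ge2R$, then $X\in V_i$ requires

$$N\cdot\frac{c_i-c_j}{\|c_i-c_j\|}\ge\frac{r^2-\|z-c_j\|^2}{2\|c_i-c_j\|}\ge\frac r4.$$

Therefore

$$P(X\in V_i\mid Z=z)\le e^{-\|z-c_i\|^2/32\sigma^2}\qquad\text{when }\|z-c_i\|\ge2R. \tag{3}$$

If $r\le2R$, the conditional probability of $E_{i,e}$ is at most $2e^{-R/2\sigma}$. In both cases Cauchy–Schwarz bounds the conditional expectation by $C(R+r)^2e^{-c(R+r)/\sigma}$. Integrating with (M3) gives $CR^{d+2}e^{-cR/\sigma}\le\eta$. □

**Lemma 2.** *We have $R\le Ch$, $p_i\asymp h^d$, $\operatorname{dist}(c_i,M)\le Ch$, and $\|c_i-c_j\|\ge ch$ for $i\ne j$. Every ball of radius $r$ contains at most $C(1+r/h)^d$ centers.*

*Proof.* **Step 1: merging is costly.** We claim that

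$$c\,p_j^{1+2/d}\le S_j\le6R\sqrt{p_j(2G+\varepsilon)}+\eta+\varepsilon. \tag{4}$$

Cover $M$ by $C$ balls $B(a,r_0)$. For one of them, the event $\{X\in V_j,\ Z\in B(a,r_0)\}$ has probability at least $cp_j$. By (M2) and independence, the law of $\Pi_a(X-c_j)$ restricted to $\{Z\in B(a,r_0)\}$ has density at most $C$ on $T_a$. Hence $\|\Pi_a(X-c_j)\|\ge cp_j^{1/d}$ on at least half of that event. Since $\mathbb E[\|\Pi_a(X-c_j)\|^2;V_j]\le dS_j$, the lower bound follows.

For the upper bound, note that $|W_j|\le3R$ on $\{X\in V_j\}\setminus E_{j,e_j}$. By (S2),

$$P(X\in V_j,\ |W_j|\ge t)\le\min\{p_j,(2G+\varepsilon)/t^2\}\le\sqrt{p_j(2G+\varepsilon)}/t.$$

Integrating against $2t\,dt$ over $[0,3R]$ and applying Lemma 1 proves (4).

Apply (4) to the heaviest cell, whose mass is $p_{\max}\ge h^d$. Since $\eta+\varepsilon\le\theta h^{d+4}/R^2$ and $R\ge ch$, we obtain

$$G\ge c\,p_{\max}^{1+4/d}/R^2\ge c\,h^{d+4}/R^2,\qquad \eta+\varepsilon\le\theta G. \tag{5}$$

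**Step 2: each center is nearly a local average of $M$.** Suppose $s=\operatorname{dist}(c_i,M)>2R$. Lemma 1 gives $p_is^2\le\eta$. A different center lies within $R$ of $\pi(c_i)$, so $G\le4p_is^2\le4\eta$, contradicting (5). Thus all centers lie within $2R$ of $M$.

Let $s_i$ be the distance from $c_i$ to the nearest other center. If $M\subset B(c_i,3R)$, then $s_i\le5R$. Otherwise, by connectedness, some point of $M$ is at distance $3R$ from $c_i$, and $s_i\le4R$. In either case

$$p_i\ge G/(25R^2). \tag{6}$$

It follows that $P(E_{i,e})\le\eta/R^2\le p_i/2$. At least half the mass of each cell therefore has $\|Z-c_i\|\le2R$. The cells are disjoint, so

$$\sum_{i:\,\|c_i-x\|\le r}p_i\le2\mu(B(x,3r))\le Cr^d\qquad(x\in\mathbb R^D,\ r\ge R). \tag{7}$$

Let $m_i=\mathbb E[Z\mid X\in V_i,\ \|Z-c_i\|\le2R]$. Condition (S1) and Lemma 1 give

$$\tfrac12p_i\|m_i-c_i\|\le\varepsilon+2\eta/R+p_i\sqrt{\sigma R}.$$

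By (5) and (6), $\|m_i-c_i\|\le\theta R$.

**Step 3: the largest hole is next to a heavy cell.** Choose $z_0\in M$ with $\operatorname{dist}(z_0,\mathcal C)=R$, and let $J=\{j:\|c_j-z_0\|\le3R\}$. Let $F_\delta$ be the affine hull of $z_0$ and a $\delta R$-net of $M\cap B(z_0,5R)$. Its dimension is at most $C\delta^{-d}$. For $j\in J$, the point $m_j$ lies in the convex hull of $M\cap B(z_0,5R)$. Hence

$$\operatorname{dist}(c_j,F_\delta)\le2\delta R\qquad(j\in J), \tag{8}$$

provided $\theta\le\delta$. We use this for two constant values of $\delta$.

First take $\delta=1/8$, and let $\Pi$ project onto the directions of $F_\delta$. Then $\|\Pi(c_j-z_0)\|\ge3R/4$ for $j\in J$. Condition on $Z=z\in B(z_0,R/4)$. Chebyshev's inequality gives $P(\|\Pi N\|>R/4)\le1/4$.

By (5)–(7), a ball of radius $r\ge R$ contains at most $C(r/h)^{d+4}$ centers. Summing (3) over dyadic shells shows that $X$ falls in a cell outside $J$ with conditional probability at most $C(\sigma/h)^{d+4}\le1/4$. Thus, with unconditional probability at least $cR^d$, we have $X\in V_j$ for some $j\in J$ and $\|\Pi(X-c_j)\|\ge R/4$. Since $\Pi$ has bounded rank,

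$$\sum_{j\in J}S_j\ge cR^{d+2}.$$

On the other hand, (4), (5) and $G\le p_js_j^2$ give $S_j\le CRp_js_j$. So $\sum_Jp_js_j\ge cR^{d+1}$. We also know that $s_j\le5R$ and $\sum_Jp_j\le CR^d$. Hence, for a constant $\gamma\in(0,1)$, the cells in $J'=\{j\in J:s_j\ge\gamma R\}$ have total mass at least $cR^d$.

Now apply (8) with $\delta=\gamma/8$. The projections onto $F_\delta$ of the centers in $J'$ are $\gamma R/2$-separated and lie in a ball of radius $3R$ of bounded dimension. Therefore $|J'|\le C$ and $p_{\max}\ge cR^d$.

By (5), $G\ge cR^{d+2}$, and (6) gives $p_i\ge cR^d$ for every $i$. Summing over $i$ yields $R\le Ch$. The remaining claims follow from (7) and $s_i^2\ge G/p_i$. □

We can now prove Theorem 1.

*Proof.* By Lemma 2, only (2) remains. Set

$$b=\max_i\operatorname{dist}(c_i,M)\le Ch,\qquad\beta=h+b/h.$$

Fix $i$ and put $a=\pi(c_i)$. For $j\ne i$, write $\Delta_j=c_j-c_i$ and $v_j=\Pi_a^\perp\Delta_j$. By (M1) and the separation of the centers,

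$$\|v_j\|\le2b+C\|\Delta_j\|^2\le C\|\Delta_j\|^2\beta/h. \tag{9}$$

Consider the tangential section of the cell,

$$\Omega=\{y\in T_a:2y\cdot\Delta_j\le\|\Delta_j\|^2\text{ for all }j\ne i\}.$$

It is convex and contains $0$. If $\|y\|$ is a large constant multiple of $h$, then by (M2) some center is within $R+b+2\|y\|^2<\|y\|$ of $c_i+y$. Thus $\Omega\subset B(0,Ch)$.

For a value $\zeta$ of the noise, let $\varphi(\zeta)=\mu\{z:z+\zeta\in V_i\}$. Let $\Theta=\Theta(\zeta)$ be the least number at least 1 such that $\|\Pi_a\zeta\|\le\Theta h$ and

$$|\zeta\cdot v|\le\Theta\|v\|\sqrt{h\|\Delta_j\|}\qquad\text{for all }j\ne i,\ v\in\{\Delta_j,v_j\}.$$

Since $\sigma\le h$, a union bound and Lemma 2 give, for $t\ge1$,

$$P(\Theta(N)>t)\le2de^{-t^2/2d}+4\sum_{j\ne i}e^{-t^2\|\Delta_j\|/2h}\le Ce^{-ct^2}.$$

The main estimate is that $\varphi$ is nearly constant:

$$\big|\varphi(\zeta)-\rho(a)\operatorname{vol}(\Omega)\big|\le C\Theta^{2d+2}\beta h^d. \tag{10}$$

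To prove it, suppose $z+\zeta\in V_i$ and let $c_j$ be the center nearest to $z$. If $j=i$, then $\|z-c_i\|\le R$. Otherwise $\|\Delta_j\|\le2\|z-c_i\|$, and

$$\|z-c_i\|^2\le R^2+2|\zeta\cdot\Delta_j|\le R^2+C\Theta h^{1/2}\|z-c_i\|^{3/2}.$$

In both cases

$$\|z-a\|\le r:=C\Theta^2h,\qquad\text{and so}\qquad\varphi(\zeta)\le C\Theta^{2d}h^d. \tag{11}$$

This proves (10) unless $\Theta^2\beta$ is below a small constant, which we now assume. Choose the constant in $r$ so that $2\Omega-\Pi_a\zeta\subset B(0,r)$. Since $h\le\beta$, we may also assume $2r\le r_0$.

For $z\in M\cap B(a,2r)$, put $y=\Pi_a(z-a+\zeta)$ and define

$$u_j=\frac{2(z+\zeta-c_i)\cdot\Delta_j}{\|\Delta_j\|^2},\qquad u_j^0=\frac{2y\cdot\Delta_j}{\|\Delta_j\|^2}.$$

Apart from ties, $z+\zeta\in V_i$ means that all $u_j\le1$. Likewise $y\in\Omega$ means that all $u_j^0\le1$. If $\|\Delta_j\|\ge C'\Theta^2h$ for a sufficiently large constant $C'$, both numbers have absolute value less than $1/2$. For the other $j$, (9) and (M1) give

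$$|u_j-u_j^0|\le\frac{C\beta}h\Big(b+2r^2+\Theta\sqrt{h\|\Delta_j\|}\Big)<\alpha:=C\Theta^2\beta.$$

We may assume $\alpha<1/2$. Then

$$y\in(1-\alpha)\Omega\ \Longrightarrow\ z+\zeta\in V_i\ \Longrightarrow\ y\in(1+\alpha)\Omega.$$

By (11) and (M2), $\varphi(\zeta)$ lies between the two values $(\rho(a)+O(r))(1\pm\alpha)^d\operatorname{vol}(\Omega)$. This proves (10).

The noise has mean zero and is independent of $Z$. For every unit vector $e$, Cauchy–Schwarz and (10) therefore give

$$|\mathbb E[e\cdot N;V_i]|=\big|\mathbb E\big[(e\cdot N)\big(\varphi(N)-\rho(a)\operatorname{vol}(\Omega)\big)\big]\big|\le C\sigma\beta h^d. \tag{12}$$

By (11), we also have $\mathbb E[\|Z-a\|^2;V_i]\le Ch^{d+2}$. Project (S1) onto the normal space at $a$, apply (M1), and divide by $p_i\ge ch^d$. The result is

$$\|c_i-a\|\le Ch^2+C\sigma(h+b/h).$$

Take the maximum over $i$. If $Cc_*\le1/2$, the term containing $b$ can be absorbed on the left, so $b\le Ch^2$. Then $\beta\le Ch$, and (12) gives the second bound in (2). □

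*Proof of Corollary 1.* Choose $C_0$ with $C_0h\ge6R$. By (2) and (M1), the centers within $C_0h$ of $c_i$ are within $Ch^2$ of a disk of radius $Ch$ tangent to $M$ at $\pi(c_i)$. So is their convex hull. By (M2), this disk is within $Ch^2$ of $M$.

Conversely, fix $z\in M$. For each unit vector $e\in T_z$, some $z'\in M\cap B(z,4R)$ satisfies $\Pi_z(z'-z)=2Re$. Its nearest center $c_j$ has $\|c_j-z\|\le5R$ and $e\cdot(c_j-z)\ge R$. Hence a convex combination $x$ of the centers in $B(z,5R)$ satisfies $\Pi_z(x-z)=0$. By (2) and (M1), $\|x-z\|\le Ch^2$. All these centers lie within $6R$ of the center nearest to $z$, so $x\in\widehat M$. □

### A.2 Proof of Theorem 2

The two moves make sense for any distribution with a finite second moment.

**Lemma 3.** *If no move lowers the cost by more than $\alpha^2$, then the centers are $\varepsilon$-stable for that distribution, with $\varepsilon=\alpha+4\alpha\operatorname{diam}(\mathcal C)+2\alpha^2$.*

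*Proof.* Moving $c_j$ to its centroid gains at least $\|\mathbb E[X-c_j;V_j]\|^2$. So (S1) holds with $\alpha$. Deleting $c_i$ and assigning its cell to $c_l$ then costs at most $p_i\|c_i-c_l\|^2+2\alpha\operatorname{diam}(\mathcal C)$. Choose $i,l$ attaining $G$.

Let $e_j$ be the eigenvector used in the second move. Adding a center at the mean of $\{X\in V_j,\ W_j\ge t\}$ gains at least $t^2P(X\in V_j,\ W_j\ge t)$. This gain can only increase when $c_i$ has been deleted first. It is therefore at most $G+2\alpha\operatorname{diam}(\mathcal C)+\alpha^2$. Adding the same bound for $-W_j$ proves (S2). □

*Proof of Theorem 2.* Translate so that $0\in M$, and put $\Lambda=C\sqrt{D\log(nD/\delta)}$. By a union bound over samples and coordinates, all samples lie in $B(0,\Lambda)$ with probability at least $1-\delta/2$. The centers stay in this ball because they are means of samples. The initial cost is at most $4\Lambda^2$, so there are at most $4\Lambda^2n^2$ moves. Each is found by checking $O(kn)$ candidates. By Lemma 3, the output is $C\Lambda/n$-stable for the empirical distribution.

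Intersections of $k$ open or closed halfspaces have VC dimension at most $CkD\log k$. By the VC inequality [23, Chapter 8] and bounded differences, with probability at least $1-\delta/2$ their empirical and true probabilities all differ by at most

$$\omega=C\sqrt{\frac{kD\log k+\log(2/\delta)}n}.$$

Each quantity in (S1) and (S2) is obtained from the cell masses and the probabilities of the sets $\{x\in V_j:e\cdot(x-c_j)\ge t\}$. The latter are multiplied by $t^2$ or integrated against $dt$ or $2t\,dt$. The range $t\le3\Lambda$ contributes an error of at most $C\Lambda^2\omega$, uniformly in $e$, and the same bound holds for the error in $G$. For $t>3\Lambda$, the empirical probability is zero and the true one is at most $e^{-t^2/18}$.

The output is thus $C\Lambda^2\omega$-stable for the law of $X$. The assumption on $n$ makes this at most $h^{d+5}$. □

### A.3 Proof of Theorem 3

*Proof.* Let $Q^*$ be the optimal cost and write $q=q(X)$. Optimal centers are centroids, so

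$$\mathbb E\operatorname{dist}(q,M)^2=\mathbb E\|X-\pi(q)\|^2-Q^*\ge\mathbb E\operatorname{dist}(X,M)^2-Q^*. \tag{13}$$

We first bound the distance from $X$ to $M$. Condition on $Z=z$, and put $v(y)=\Pi_z^\perp(y-z)$. Completing the square in the tangential part gives

$$\|N\|^2-\operatorname{dist}(X,M)^2\le\frac{\|\Pi_zN\|^2}{1-\sqrt\sigma}+\sup_{y\in M}\big(2N\cdot v(y)-\sqrt\sigma\|y-z\|^2\big).$$

By (M1), $v$ is $Cr$-Lipschitz on $M\cap B(z,r)$. Let $Y_r$ be the supremum of $N\cdot v$ over this set. Dudley's inequality in its tail form [23, Chapter 8], together with (M3), gives $\mathbb EY_r^4\le C\sigma^4r^8$. Hence

$$\mathbb E(2Y_r-\sqrt\sigma r^2/4)_+\le C\sigma^{5/2}r^2.$$

Summing over dyadic $r\le2\operatorname{diam}M$, we get

$$\mathbb E\operatorname{dist}(X,M)^2\ge(D-d)\sigma^2-C\sigma^{5/2}. \tag{14}$$

Next we construct competing centers. Take a $\sigma/4$-net of $M$ of size $k_1=\lceil C\sigma^{-d}\rceil$. Put $l=\min\{D-d,\lfloor\log_2(k/k_1)\rfloor\}\ge1$ and $\lambda=\sigma\sqrt{2/\pi}$. At each net point $a$, choose orthonormal normal vectors $\nu_1,\dots,\nu_l$, and use the $2^l$ centers $a+\lambda\sum_j\pm\nu_j$.

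Assign $X$ to the net point $a$ nearest to $Z+\Pi_ZN$, and then choose the best signs. By (M2), $\|Z+\Pi_ZN-a\|\le\sigma/4+C\|\Pi_ZN\|^2$. Given $Z$ and $\Pi_ZN$, the normal noise is a centered Gaussian. Therefore

$$\mathbb E\|X-a\|^2\le(D-d)\sigma^2+\sigma^2/8+C\sigma^4,$$

$$\mathbb E|\nu_j\cdot(X-a)|\ge\lambda\,\mathbb E\|\Pi_Z^\perp\nu_j\|\ge\lambda(1-C\sigma).$$

The squared error with the best signs is $\|X-a\|^2-2\lambda\sum_j|\nu_j\cdot(X-a)|+l\lambda^2$. For small $\sigma$ this gives $Q^*\le(D-d)\sigma^2-l\sigma^2/2$. Combining it with (13) and (14) proves the lower bound.

For the upper bound, $Q^*\le D\sigma^2$ implies $\mathbb E\|q-Z\|^2\le2\mathbb E[N\cdot(q-Z)]$. Cauchy–Schwarz gives $\mathbb E\|q-Z\|^2\le4D\sigma^2\le C(D-d)\sigma^2$. By Jensen's inequality and (M3), we also have

$$\begin{aligned}\mathbb E\|q-Z\|^2&\le\mathbb E\max_i\big(4N\cdot(c_i-Z)-\|c_i-Z\|^2\big)\\&\le16\sigma^2\log\sum_i\mathbb Ee^{-\|c_i-Z\|^2/32\sigma^2}\le16\sigma^2\log(Ck\sigma^d).\end{aligned}$$

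Since $\operatorname{dist}(q,M)\le\|q-Z\|$, the proof is complete. □

### A.4 Proof of Theorem 4

Here constants may depend on $M$, $D$ and the fixed parameters $\kappa,s$. Put $m=D-d$, and let $f(L,j)$ be the optimal cost of $j$ centers for the flat distribution

$$P_L=\operatorname{Unif}([0,L]^d)\otimes N(0,I_m).$$

Let $F(\kappa)$ be the infimum of $\sum_l\alpha_lf(L_l,j_l)$ over finite convex combinations with $\sum_l\alpha_lj_lL_l^{-d}\le\kappa$. This function is finite and convex on $(0,\infty)$, hence continuous. It depends only on $d$ and $D$.

The next lemma follows the tiling method used for Zador's theorem [10].

**Lemma 4.** *Let $Y=\pi(X)$ and $X_s=Y+s(X-Y)$, with $s>0$ fixed. In the limit of Theorem 4, the optimal k-means cost of $X_s$ is $(s\sigma)^2(F(\kappa s^d)+o(1))$.*

*Proof.* Put $\tau=s\sigma$. A *patch of size $L$* at $a\in M$ is the preimage, in the chart (M2), of a cube of side $\tau L$ centered at $0$.

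After magnification by $1/\sigma$ about $a$, the volume measure of $M$ converges locally to Lebesgue measure on $T_a$, and $\pi$ converges to $\Pi_a$. Both limits are uniform in $a$ by (M1) and (M2). Convolving this Lebesgue measure with a standard Gaussian gives its product with $N(0,I_m)$.

It follows that $Y$ lies in a given patch with probability $(1+o(1))(\tau L)^d/\operatorname{vol}(M)$. Conditionally on this event, $(X_s-a)/\tau$ converges to $P_L$ up to a rigid motion. The convergence holds in quadratic Wasserstein distance. Indeed, $\|Y-Z\|\le2\|N\|$, so given $N$ the patch has probability at most $C(\|N\|+\tau L)^d$, which gives uniform integrability. The square root of the cost of any set of centers is 1-Lipschitz in this distance.

For the upper bound, take a convex combination admissible for some $\kappa'<\kappa s^d$. For small $\sigma$, disjoint patches of sizes $L_l$ can fill all but a fraction $\epsilon$ of $M$, in volume proportions tending to $\alpha_l$. Put the corresponding optimal flat centers on each patch. Add a net of $M$ of mesh $\tau\epsilon^{-1/4}$. It uses $O(\epsilon^{d/4}k)$ centers and serves the remaining points at total cost $O(\sqrt\epsilon\,\tau^2)$. Let $\sigma\to0$, then $\epsilon\to0$, and then $\kappa'\uparrow\kappa s^d$.

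For the lower bound, take any $k$ centers. Fill all but a fraction $C\epsilon$ of $M$ with patches of size $L$ at mutual distance greater than $4\epsilon\tau L$. Give each patch the centers within $2\epsilon\tau L$ of it. Give it also an $\epsilon\tau L/2$-net of the patch, with at most $C\epsilon^{-d}$ points.

Suppose $Y$ is in the patch and $\|X_s-Y\|\le\epsilon\tau L/2$. Then $X_s$ is at least as close to the centers of the patch as to the original centers. The remaining points add at most $4\mathbb E[\|X_s-Y\|^2;\ \|X_s-Y\|>\epsilon\tau L/2]$ to the total cost. Divided by $\tau^2$, this tends to zero as $L\to\infty$, uniformly in $\sigma$.

The average number of centers per patch, divided by $L^d$, is at most $\kappa s^d/(1-C\epsilon)+C(\epsilon L)^{-d}+o(1)$. Apply the definition of $F$, and let $\sigma\to0$, $L\to\infty$ and $\epsilon\to0$ in that order. □

*Proof of Theorem 4.* Write $q=q(X)$, $a=\pi(q)$, $w=q-a$ and $v=X-Y$. Pass to a subsequence along which $\sigma^{-2}\mathbb E\|w\|^2\to\omega$. The limit is finite, by Lemma 4 and the bound $\|w\|\le u:=\|N\|+\|X-q\|$.

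We quantize $X_s$ by $a+w/s$, which takes at most $k$ values. By (M1),

$$\|X_s-a-w/s\|^2-\|X-q\|^2=(s^2-1)\|v\|^2-(1-s^{-2})\|w\|^2+O(u^3).$$

We have $\mathbb Eu^2=O(\sigma^2)$, so the covering radius $R$ tends to zero by (M3). Since $u\le2\|N\|+R$, it follows that $\mathbb Eu^3=o(\sigma^2)$. Dominated convergence gives $\mathbb E\|v\|^2=(m+o(1))\sigma^2$.

Set $H(\kappa)=\kappa^{2/d}(F(\kappa)-m)$. Taking expectations and using Lemma 4, we obtain

$$H(\kappa)-H(\kappa s^d)\ge\kappa^{2/d}(1-s^{-2})\,\omega\qquad\text{for all }s>0. \tag{15}$$

The case $s>1$ shows that $H$ is nonincreasing. Define

$$\kappa_*=\sup\{\kappa:H\text{ is constant on }(0,\kappa]\}.$$

If $\kappa<\kappa_*$, then (15) with $s$ slightly above 1 forces $\omega=0$. Conversely, if $\omega=0$, then (15) with $s<1$ shows that $H$ is constant on $(0,\kappa]$, so $\kappa\le\kappa_*$. Theorem 1 gives $\omega=0$ for small $\kappa$, and Theorem 3 gives $\omega>0$ for large $\kappa$. Hence $0<\kappa_*<\infty$.

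Now let $d=1$. Equally spaced centers give $H\le1/12$. Consider any $j$ centers for $(y,\xi)\sim P_L$. Let $I$ be the cell index and $J$ its mutual information with $\xi$. The conditional entropy of $I$ given $\xi$ is at most $\log j-J$. By Jensen's inequality, the tangential error is therefore at least

$$\frac{L^2}{12}\,\mathbb E\sum_iP(I=i\mid\xi)^3\ge\frac{L^2}{12j^2}e^{2J}.$$

The relative entropy of a distribution with respect to a standard Gaussian is at least half its squared mean. So the normal error is at least $m-\mathbb E\|\mathbb E[\xi\mid I]\|^2\ge m-2J$. Applying Jensen's inequality again to convex combinations gives

$$F(\kappa)-m\ge\inf_{J\ge0}\left(\frac{e^{2J}}{12\kappa^2}-2J\right).$$

For $12\kappa^2\le1$ the infimum is attained at $J=0$. Thus $H=1/12$ on this range, and $\kappa_*\ge1/\sqrt{12}$.

Finally, take centers spaced $1/\kappa$ apart on a long interval, and displace them alternately by $\pm\lambda$ in one normal direction. The cell boundaries shift by $\pm2\kappa\lambda\xi_1$. As $\lambda\to0$, the cost per unit length changes by $\lambda^2(1-4\kappa^2)+o(\lambda^2)$. Hence $H(\kappa)<1/12$ for $\kappa>1/2$, which proves $\kappa_*\le1/2$. □

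### A.5 Proof of Theorem 5 and Theorem 6

*Proof of Theorem 5.* Take $w_i=g(\pi(c_i))$. Since the features are nonnegative and sum to one, the corresponding network satisfies

$$\mathcal R(f)\le4L^2\,\mathbb E\sum_i\phi_i(X)\|c_i-Z\|^2.$$

Condition on $Z=z$, and let $c_j$ be the center nearest to $z$. Put $u=\|X-c_i\|^2-\|X-c_j\|^2$. Since $t\le h^2$, we have $\phi_i(X)\le\min(1,e^{-u/2t})\le e^{-u/2h^2}$. By (1) and $\|c_i-c_j\|\le2\|z-c_i\|$,

$$\mathbb E[\phi_i(X)\mid Z=z]\le\exp\left(\frac{R^2-\|z-c_i\|^2}{2h^2}+\frac{2\sigma^2\|z-c_i\|^2}{h^4}\right)\le Ce^{-\|z-c_i\|^2/4h^2}.$$

Summing with the counting bound of Lemma 2 gives $\mathcal R(f)\le CL^2h^2$.

Let $f^*(x)=\mathbb E[g(Z)\mid X=x]$. By [12, Theorem 11.3], clipped least squares over a linear space of dimension at most $k$, with labels in $[-1,1]$, satisfies

$$\mathbb E\|\hat f-f^*\|^2\le Ck\log n_0/n_0+8\inf_f\|f-f^*\|^2,$$

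where the norm is that of $L^2$ under the law of $X$. The theorem follows from $\mathcal R(f)=\|f-f^*\|^2+\mathcal R(f^*)$. □

*Proof of Theorem 6.* Constants may now depend on $\sigma$, $r$, $\ell$ and the manifold. Let $\gamma=N(0,\sigma^2I_D)$. Given $U$, the density of $X$ with respect to $\gamma$ is $\psi(U^Tx)$, where

$$\psi(y)=\mathbb E\exp\big((y\cdot Z-\|Z\|^2/2)/\sigma^2\big).$$

Since $Z$ is bounded and centered, $c\le\psi(y)\le e^{C\|y\|}$.

We first place the network in a space independent of $U$. Draw $n'=\lceil D^{\ell+1/4}\rceil$ points $x_j$ from $\gamma$, and accept each with probability $\min\{1,D^{-1/8}\psi(U^Tx_j)\}$. The law of an accepted point is within $P(\psi(U^TX)>D^{1/8})\le Ce^{-c\log^2D}$ of the law of $X$ in total variation. With probability tending to one, at least $n$ points are accepted. So we can couple the sample in such a way that, with probability tending to one, every network in the theorem belongs to

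$$\mathcal V=\operatorname{span}\{K(\cdot,x_j):j\le n'\}.$$

Let $T_U$ be the orthogonal projection in $L^2(\gamma)$ onto the functions of $U^Tx$ whose Hermite expansion has only degrees greater than $2\ell$. On Hermite degree $j>2\ell$, identified with symmetric $j$-tensors, it acts as $P^{\otimes j}$, where $P=UU^T$. For $j\ge2\ell+1$ we have $P^{\otimes j}\preceq P^{\otimes(2\ell+1)}\otimes I$. With $P'$ an independent copy of $P$, this gives

$$\|\mathbb ET_U\|^2\le\|\mathbb EP^{\otimes(2\ell+1)}\|_{HS}^2=\mathbb E(\operatorname{tr}PP')^{2\ell+1}\le CD^{-2\ell-1}.$$

Summing over an orthonormal basis of $\mathcal V$, we obtain $\mathbb E\|T_U|_{\mathcal V}\|_{HS}^2\le CD^{-1/4}$. Thus, with probability tending to one, $\|T_Uf\|_\gamma\le o(1)\|f\|_\gamma$ for all $f\in\mathcal V$.

Since $\mathcal R_{2\ell}\le1$, it suffices to consider $f\in\mathcal V$ with $\mathcal R(f)\le1$. The lower bound on $\psi$ then gives $\|f\|_\gamma\le C$. Average $f$ over the noise orthogonal to the range of $U$. By Jensen's inequality this does not increase the risk. The average equals $p(U^Tx)+T_Uf$, where $p$ has degree at most $2\ell$ and bounded coefficients.

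On $\{\|U^Tx\|\le B\}$ the density $\psi$ is bounded, so $T_Uf$ changes the risk on this set by $o(1)$. The part of the risk of $p$ coming from the complement tends to zero as $B\to\infty$, uniformly over these polynomials. Taking $B$ large and then $D\to\infty$ gives $\mathcal R(f)\ge\mathcal R_{2\ell}-\epsilon$. □
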